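# The constant term in the free energy of the one-component plasma on a wide cylinder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-dimensional one-component plasma at coupling $\Gamma$ on a cylinder of circumference $W$, with soft edges and a background of length $L$. For every $\Gamma>0$, and every fixed $L$ outside a set of Hausdorff dimension zero (empty when $\Gamma\le2$), we prove that the free energy equals a multiple of $W$ plus the universal constant $-\frac12\log(\Gamma/2)$, up to an error which vanishes as $W\to\infty$. The density profile converges in the same limit. At $\Gamma=2m$ the plasma describes the Laughlin state at filling $1/m$. We deduce, again for fixed $L$ outside a set of dimension zero, that the vacuum level of the orbital entanglement spectrum has weight $(\sqrt m+o(1))e^{-\alpha W}$. The factor $\sqrt m$ is the total quantum dimension predicted by topological field theory. No screening or spectral gap assumption is made.

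## 1 Introduction

On a cylinder of circumference $W$, in units where the particle density is one, the Laughlin state at filling $1/m$ is
$$
\Psi_N=\prod_{j<k}\Big(2\sin\frac{\pi(z_k-z_j)}{W}\Big)^m\prod_{j=1}^N e^{-\pi m y_j^2},\qquad z_j=x_j+\mathrm iy_j. \tag{1.1}
$$
Its particles occupy a band of length $L=N/W$. Up to a constant, $|\Psi_N|^2$ is the Boltzmann factor of the one-component plasma with soft edges at coupling $\Gamma=2m$. The plasma is defined for all $\Gamma>0$.

In their study of the edge of this system, Can, Forrester, Téllez and Wiegmann [1] predicted the expansion
$$
\beta F=N\beta f+2\beta\mu W+\frac{\pi L}{6W}+O(1), \tag{1.2}
$$
with $f$ the bulk free energy and $\mu$ the surface tension. They fitted the last term to exact data for $N\le14$ and found $-0.347$, $-0.557$ and $-0.716$ at $\Gamma=4,6,8$. No formula for it is given in [1], or in the recent account [2].

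These numbers are close to $-\log\sqrt m$ for $m=2,3,4$. This suggests a link with topological order, since $\log\sqrt m$ is the topological entanglement entropy expected of the Laughlin state [3,4]. We prove that
$$
\beta F=W\psi_\Gamma(L)-\tfrac12\log(\Gamma/2)+o(1),\qquad W\to\infty, \tag{1.3}
$$
for a function $\psi_\Gamma$ defined below. Here $\Gamma>0$ is arbitrary. The length $L$ is fixed but may be as large as we like, and it must avoid a set of Hausdorff dimension zero, which is empty for $\Gamma\le2$. The regime $L\propto W$ is not treated.

The link with entanglement is exact. Cut the orbitals of (1.1) into two halves, and let $P_0$ be the Schmidt weight of the vacuum level, the level with which the Li–Haldane tower [5] begins. If $L$ and $L/2$ avoid the exceptional set, then (1.3) gives
$$
-\log P_0=\alpha W-\log\sqrt m+o(1). \tag{1.4}
$$
This is what one expects if the reduced density matrix is a thermal state of the edge theory [3]. Field theory arguments for the constant are given in [6,7], the latter under a screening hypothesis, and numerical evidence for the entropy is given in [8].

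The plasma on the cylinder is solvable at $\Gamma=2$ [9,2], where the constant vanishes. For general $\Gamma$, the expansions proved in two-dimensional domains stop at the volume term, with a power saving in the error [10–12]. Constant terms are known for log-gases on a line or curve with smooth macroscopic perturbations (see e.g. [13]), and for the circular ensemble Dyson's integral gives the same constant as (1.3). On the cylinder, however, the transverse motion changes the interaction at the scale of the particle spacing, and it destroys the convexity on which the uniqueness theorem of [14] rests. The rigorous results on (1.1) in [15,16] concern the opposite limit, $L\to\infty$ at fixed $W$. We know of no published determination of the constant term at any $\Gamma\neq2$ for particles moving in two dimensions along a long boundary.

Our method is to compare one cylinder with two smaller ones. In Section 2 the plasma is written as a periodic chain. In Section 3 we show that the stress in the chain is self-averaging, which is where the exceptional set enters. In Section 4 a linear change of variables removes the long-range part of the energy, and its Jacobian produces the factor $\sqrt{\Gamma/2}$. In the new variables two rings can be cut open and joined at a bounded cost in energy. This forces the local limit to be unique, and then a symmetry of the operation shows that it costs no free energy. The conclusions are drawn in Section 5, and the a priori estimates are proved in Appendix A.

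Several ideas are borrowed. Control of the stress by comparison of free energies comes from [10,11], and approximate transport between log-gases from [17]. Deducing uniqueness from a bounded interaction across a cut is classical [18]. The identity (4.6) is a form of Bennett's acceptance ratio [19].

## 2 The plasma as a chain

### 2.1 Soft cylinder geometry

With background density one and $N=LW$, the partition function of [1] is
$$
Z(W,L)=\frac{(W/2\pi)^{-N\Gamma/2}\,e^{-\pi\Gamma NL^2/12}}{N!}\int_{([0,W)\times\mathbb R)^N}e^{-\pi\Gamma\sum y_j^2}\prod_{j<k}\Big|2\sin\frac{\pi(z_k-z_j)}W\Big|^\Gamma , \tag{2.1}
$$
and $\beta F=-\log Z$. Multiplying all lengths by $L$ gives
$$
Z(W,L)=\Big((2\pi L)^{\Gamma/2}L^{-2}e^{-\pi\Gamma L^2/12}\Big)^N\,Y_N(\lambda),\qquad\lambda=\pi\Gamma/L^2, \tag{2.2}
$$
where
$$
Y_N(\lambda)=\frac{N^{-\Gamma N/2}}{N!}\int_{([0,N)\times\mathbb R)^N}e^{-\lambda\sum y_j^2}\prod_{j<k}\Big|2\sin\frac{\pi(z_k-z_j)}N\Big|^\Gamma . \tag{2.3}
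$$

From now on $N\ge3$, and $\mathbb E$ and $\|\cdot\|_p$ refer to the probability measure defined by (2.3). Constants may depend on $\Gamma$, on a compact range of $\lambda$ and on auxiliary parameters, but never on $N$. We write $\langle j\rangle=2+|j|$. For a sequence $f$ and $n\geq1$ we put
$$
S_n(f)=f_0+\dots+f_{n-1},\qquad S_{-n}(f)=f_{-1}+\dots+f_{-n}.
$$
Finally, $(f,f')=\sum f_jf'_j$ is the bilinear pairing over one period.

### 2.2 Chain coordinates

Lift the configuration periodically to the plane. Choose one of the $N$ particles uniformly at random, and starting from it label the particles $z_j$, $j\in\mathbb Z$, by increasing $x_j$. Thus $z_{j+N}=z_j+N$. For a pair $i<j$ we always write $k=j-i$, and we set
$$
g_j=x_{j+1}-x_j,\qquad \zeta_{ij}=z_j-z_i-k,\qquad U_{ij}=\mathrm{Re}\,\zeta_{ij}/k-\log|1+\zeta_{ij}/k| .
$$
At equal spacing the product of the factors $|2\sin|$ in (2.3) is $N^{N/2}$. By the product formula for the sine, and since $\sum_i\zeta_{i,i+k}=0$, it equals $N^{N/2}\exp(-\sum_{i<j}U_{ij})$ in general. In such sums $i$ runs over one period and $j$ over all larger integers.

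The gaps $g_j$ are inconvenient coordinates, because they are too often small. We therefore insert markers $v_j$, independent and uniform on $(x_{j-1},x_j)$ given the particles. Particle $j$ lies in the *cell* $(v_j,v_{j+1})$. Put
$$
h_j=v_{j+1}-v_j,\qquad x_j=v_j+\theta_jh_j,\qquad \eta_j=h_j-1,
$$
$$
u_j=v_j-v_0-j,\qquad d_j=\theta_jh_j-\tfrac12+\mathrm iy_j .
$$
Then $\zeta_{ij}=(u+d)_j-(u+d)_i$. The sequence $X_j=(h_j,\theta_j,y_j)$ is stationary and $N$-periodic. The number of choices of the first particle cancels the volume $N$ of the translations, so
$$
Y_N=\int e^{-H}\,dh_0\cdots dh_{N-2}\,d\theta\,dy,\qquad H=\sum_j\big(\lambda y_j^2+\log g_j-\log h_j\big)+\Gamma\sum_{i<j}U_{ij}. \tag{2.4}
$$
Here $h_j>0$, $\sum h_j=N$ and $0<\theta_j<1$.

**Lemma 1.** *For every $p<\infty$,*
$$
\|y_0\|_p\le C,\qquad \|u_j-u_i\|_p+\|\zeta_{ij}\|_p\le C\log\langle j-i\rangle .
$$
*For $0<p<2$ we have $\mathbb E(g_0g_1)^{-p/2}+\mathbb Eh_0^{-p}\le C$. If $\rho$ is the density of $y_0$, then $\log\rho(y)+\lambda y^2$ is Lipschitz with constant $\pi\Gamma$.*

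The proof is in Appendix A. It follows that $\log g_0$, $\log h_0$, $\log\theta_0$ and $\log(1-\theta_0)$ have bounded moments of every order. Separating the event $|\zeta_{ij}|>k/2$, whose probability decays faster than any power of $k$, we also get
$$
\|U_{ij}\|_2\le Ck^{-2}\log^2\langle k\rangle . \tag{2.5}
$$

## 3 Leading order of the free energy, and the stress

### 3.1 Blocks

Fix $0<\epsilon<1/8$. A *block* consists of $n$ consecutive cells, say $0,\dots,n-1$, with no constraint on its total length. Let $E_n$ be the sum of the terms of $H$ which involve only these cells. For a function $F$ of the block define
$$
B_n=\max_{0\le j<n}\big(|u_{j+1}|+|y_j|\big),\qquad \Xi_n[F]=\int_{B_n\le n^\epsilon}e^{-E_n+F}\,dh\,d\theta\,dy,\qquad\Xi_n=\Xi_n[0].
$$

**Lemma 2.** *The limit $\phi(\lambda)=\lim N^{-1}\log Y_N(\lambda)$ exists and is convex, and $|\log\Xi_n-n\phi|\le Cn^{4\epsilon}$. If $1\le n<N$, and $F\ge0$ is bounded and vanishes where $B_n>n^\epsilon$, then*
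$$
\mathbb EF\le\log\Xi_n[F]-n\phi+Cn^{4\epsilon}. \tag{3.1}
$$

Proof. *Upper bound.* Write $N-1=Kn+n'$ with $0\le n'<n$. Divide the first $N-1$ cells into $K$ blocks of size $n$ and one of size $n'$. By (2.5), $\mathbb EH$ differs from the sum of the mean block energies by $O(K\log^3\langle n\rangle)$.

Give each block of size $n$ the probability density
$$
\tfrac12\,\Xi_n[F]^{-1}1_{B_n\le n^\epsilon}\,e^{-E_n+F}+\tfrac12\,\pi^{-n/2}e^{-\sum(h_j+y_j^2)}.
$$
Do the same for the short block with $F=0$, and give the remaining $(\theta,y)$ the density $\pi^{-1/2}e^{-y^2}$. The relative entropy of $e^{-H}/Y_N$ with respect to the product density is nonnegative.

By Lemma 1, $\mathbb P(B_n>n^\epsilon)$ decays faster than any power of $n$. Configurations near equal spacing show that $\log\Xi_n\ge-Cn$. Hence the event $B_n>n^\epsilon$ costs only $O(1)$ per block, and
$$
\log Y_N\le K\big(\log\Xi_n[F]-\mathbb EF\big)+\log\Xi_{n'}+CK\log^3\langle n\rangle, \tag{3.2}
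$$
where $\Xi_0=1$.

*Lower bound.* Let $b$ be an integer in $[4n^\epsilon,9n^\epsilon]$. Build a ring from $K$ blocks with $B_n\le n^\epsilon$, each followed by a spacer of $b$ cells. In the $l$-th spacer, keep the markers within $1/10$ of the equally spaced points leading from the end of the block to $v_0+l(n+b)$. Require there also $\theta\in(\frac13,\frac23)$ and $|y|\le1$. The spacer cells then have lengths in $[\frac12,\frac32]$, and each spacer has volume at least $e^{-Cb}$.

Two particles which are not in the same block are at distance at least $c>0$ and have $|\zeta_{ij}|\le Cn^\epsilon$. So $U_{ij}\le Cn^{2\epsilon}k^{-2}\log\langle n\rangle$ for such pairs. For each $k$ there are at most $K\min(k+b,n+b)$ of them. Therefore
$$
\log Y_{K(n+b)}\ge K\big(\log\Xi_n-Cn^{4\epsilon}\big). \tag{3.3}
$$

*Conclusion.* Define $\phi$ as the upper limit. Letting $K\to\infty$ in (3.2), with $F=0$, and in (3.3) shows that $\phi$ is locally bounded and gives the estimate for $\Xi_n$. Taking $K=1$ then gives $|\log Y_N-N\phi|\le CN^{4\epsilon}$. Inserting both estimates into (3.2) gives (3.1). Convexity is inherited from $\log Y_N$. $\square$

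### 3.2 Regular lengths

We call $\lambda$ *regular* if $\phi$ is differentiable at $\lambda$ and, for some $\gamma>0$,
$$
\phi(\lambda+s)=\phi(\lambda)+s\phi'(\lambda)+O(|s|^{1+\gamma}),\qquad s\to0. \tag{3.4}
$$
We call $L$ regular if $\pi\Gamma/L^2$ is.

**Lemma 3.** *The lengths which are not regular form a set of Hausdorff dimension zero. For $\Gamma\le2$ every length is regular.*

Proof. The second derivative $\phi''$ is a locally finite measure, and (3.4) holds wherever $\phi''([\lambda-s,\lambda+s])=O(s^\gamma)$. By the Vitali covering lemma, the set where this fails has zero $\gamma$-dimensional Hausdorff measure. As $\gamma>0$ is arbitrary, the first claim follows.

For the second we use a theorem from [20]: a homogeneous multiaffine strongly log-concave polynomial remains strongly log-concave when its coefficients are raised to a power in $(0,1]$. The generating polynomial of a discrete determinantal ensemble of $N$ points is of this kind. Apply the theorem with the power $\Gamma/2$ to Riemann sums for (2.3), and pass to the limit. It shows that $\log\mathbb E\prod_j(1+ty_j^2)$ is concave in $t\ge0$. At $t=0$ this reads
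$$
\partial_\lambda^2\log Y_N=\mathrm{Var}\sum y_j^2\le\mathbb E\sum y_j^4\le CN .
$$
So $\phi'$ is locally Lipschitz. $\square$

### 3.3 Self-averaging of the stress

The quadratic part of $\Gamma\sum U_{ij}$ is $\frac12\mathrm{Re}\,(u+d,J(u+d))$, where
$$
(Jf)_i=\Gamma\sum_{j\ne i}\frac{f_i-f_j}{(j-i)^2},\qquad \hat J(q)=\frac\Gamma2\,q(2\pi-q)\quad(0\le q\le2\pi).
$$
Fix a parameter $M\ge1$, whose purpose will appear in Section 4.3. With $\varphi(t)=t-\log(1+t)-t^2/2$ put
$$
T_{ii}=\lambda y_i^2-\log h_i-\tfrac M2\eta_i^2,\qquad T_{ij}=\Gamma\,\mathrm{Re}\,\varphi(\zeta_{ij}/k)+1_{k=1}\log g_i\quad(i<j).
$$
Then
$$
H=\tfrac12(u,Ju)+\tfrac M2(\eta,\eta)+(\mathrm{Re}\,d,Ju)+\tfrac12\mathrm{Re}\,(d,Jd)+\sum_{i\le j}T_{ij}. \tag{3.5}
$$

Regard $T_{ij}$ as a function of $h_i,\dots,h_j$ at fixed $\theta,y$, and write $\partial_l=\partial/\partial h_l$. For a change $\delta$ of the cell lengths let
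$$
R_{ij}=T_{ij}(h+\delta)-T_{ij}(h)-\sum_{l=i}^j\delta_l\,\partial_lT_{ij}(h).
$$
Suppose that $B\ge1$ bounds $|\zeta_{ij}|$, or $|\eta_i|$ if $i=j$, at both $h$ and $h+\delta$. We have $x_j-x_i=\sum c_lh_l$ with $0\le c_l\le1$, and $\varphi'(t)=-t^2/(1+t)$. For $k\ge2B$ it follows that
$$
|T_{ij}|\le CB^3k^{-3},\qquad|\partial_lT_{ij}|\le CB^2k^{-3},\qquad|R_{ij}|\le CBk^{-3}\Big(\sum_{l=i}^j|\delta_l|\Big)^2. \tag{3.6}
$$
For every $k\geq0$, provided $|\delta_l|\le h_l/2$ on $[i,j]$,
$$
|\partial_lT_{ij}|\le CB^2/h_l,\qquad|R_{ij}|\le CB^2\max_{i\le l\le j}(\delta_l/h_l)^2. \tag{3.7}
$$

We define the *stress* in cell $l$ as
$$
\sigma_l=\sum_{i\le l\le j}\partial_lT_{ij}+\theta_l\,\big(J(u+\mathrm{Re}\,d)\big)_l .
$$
By Lemma 1, (3.6) and (3.7), $\|\sigma_l\|_{3/2}\le C$.

**Lemma 4.** *Let $\lambda$ be regular and $\bar\sigma=-2-2\lambda\phi'(\lambda)$. There is $a\in(0,1)$ such that*
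$$
\mathbb E\max_{1\le|n|\le N}|n|^{a-1}\big(|S_n(\sigma-\bar\sigma)|+|S_n(d)|\big)\le C .
$$

Proof. We first show that for some $a_0>0$,
$$
\mathbb E|S_n(\sigma-\bar\sigma)|+\mathbb E|S_n(d)|\le Cn^{1-a_0},\qquad1\le n<N. \tag{3.8}
$$
We may assume that $n$ is large, $\gamma\le1/3$ and $4\epsilon<\gamma/(1+\gamma)$.

Deform a block by
$$
h\mapsto\frac{h+t}{1+t},\qquad y\mapsto\frac y{1+t},\qquad\lambda\mapsto\lambda(1+t)^2 .
$$
The Jacobian is $(1+t)^{-2n}$, and $\zeta_{ij}$ becomes $(\zeta_{ij}+t(\theta_j-\theta_i))/(1+t)$. The derivative of $E_n$ at $t=0$ is
$$
\Sigma=\sum_{0\le i\le j<n}\ \sum_l\partial_lT_{ij}+\Gamma\sum_{0\le i<j<n}\frac{(\theta_j-\theta_i)\,\mathrm{Re}\,\zeta_{ij}}{k^2}+MS_n(\eta)+1 .
$$
Apart from its last two terms, $\Sigma$ differs from $S_n(\sigma)$ only by pairs which extend beyond the block. Hence $\mathbb E|\Sigma-S_n(\sigma)|\le C\log^3n$.

Let $\mathcal G$ be the event that $B_n\le n^\epsilon/2$ and $\sum_{j<n}h_j^{-2}\le n^{3/2}/4$. Since $(\sum h_j^{-2})^{3/4}\le\sum h_j^{-3/2}$, its complement has probability $O(n^{-1/8})$.

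Take $t=\pm n^{-1/(1+\gamma)}$. On $\mathcal G$ we have $|t|\le n^{-3/4}\le\min h_j/2$. In the second derivative of $E_n$ along the deformation, a pair with $k\ge Cn^\epsilon$ contributes $O(n^{2\epsilon}k^{-2})$. Any other term contributes $O(n^\epsilon+\max h_l^{-2})$, the maximum being over the cells it involves. So the deformed energy is $E_n+t\Sigma+O(n^{2\epsilon})$.

The deformed block has $B_n\le n^\epsilon$. By Lemma 2 and (3.4),
$$
\int_{\mathcal G}e^{-E_n-t\Sigma}\le e^{Cn^{2\epsilon}}(1+t)^{2n}\,\Xi_n\big|_{\lambda(1+t)^2}\le e^{n\phi(\lambda)-nt\bar\sigma+Cn^{4\epsilon}}.
$$
Using both signs of $t$, (3.1) with $F=|t|\,|\Sigma-n\bar\sigma|\,1_{\mathcal G}$ gives
$$
\mathbb E\,|\Sigma-n\bar\sigma|1_{\mathcal G}\le Cn^{4\epsilon+1/(1+\gamma)} .
$$
By Hölder's inequality, the complement of $\mathcal G$ contributes $O(n^{1-1/24})$ to $\mathbb E|S_n(\sigma-\bar\sigma)|$. This proves (3.8) for the stress.

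The same argument applies to $S_n(y)$, using the shift $y\mapsto y+t$, which changes $E_n$ by exactly $2\lambda tS_n(y)+\lambda nt^2$. Given the particles, the variables $\mathrm{Re}\,d_j$ are independent with means $(g_{j-1}-1)/2$. So $\|S_n(\mathrm{Re}\,d)\|_2\le C\sqrt n$, and (3.8) follows.

Now let $f$ be $\sigma-\bar\sigma$ or $d$, and cut $[-n,n]$ into intervals of length $\lfloor\sqrt n\rfloor$. Apply (3.8) to the complete intervals in a partial sum, and the $L^{3/2}$ bound to the incomplete one. This gives
$$
\mathbb E\max_{|j|\le n}|S_j(f)|\le C\big(n^{1-a_0/2}+n^{5/6}\big).
$$
Summing over dyadic scales proves the lemma for $a<\min(a_0/2,1/6)$. $\square$

## 4 Joining two cylinders

Throughout this section $\lambda$ is regular and $a$ is as in Lemma 4. We choose $\epsilon$ anew, with $0<\epsilon<\min(a,1/20)$.

### 4.1 Removal of the long-range energy

Let $|q|$ denote the distance from $q$ to $2\pi\mathbb Z$. We say that a convolution $K$ on $\mathbb Z$ has *order* $\nu>-1$ if its symbol is smooth on $(0,2\pi)$ and $|\hat K^{(l)}(q)|\le C_l|q|^{\nu-l}$ for all $l\geq0$. A dyadic decomposition in $q$ and integration by parts give the standard bound on its differences,
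$$
|\nabla^lK(j)|\le C\langle j\rangle^{-1-\nu-l}. \tag{4.1}
$$

Put $\chi(q)=\hat J(q)/|e^{\mathrm iq}-1|^2$, so that $\chi\sim\pi\Gamma/|q|$ as $|q|\to0$. Define
$$
\hat\kappa=(M+\chi)^{-1/2},\qquad\hat\kappa_1=\frac{\hat J\hat\kappa}{e^{\mathrm iq}-1},\qquad\hat\kappa_2=(e^{\mathrm iq}-1)\big(\sqrt{M+\chi}-\sqrt M\big).
$$
All three have order $1/2$, and $\kappa_2$ does so uniformly in $M$. The order of $J$ is $1$.

With an independent standard Gaussian $\xi$, set
$$
w=\sqrt M\,\eta+\kappa_2u+\xi/\sqrt N. \tag{4.2}
$$
Comparing Fourier coefficients, we find
$$
\eta=\kappa w,\qquad Ju=\kappa_1w,\qquad(w,w)=(u,Ju)+M(\eta,\eta)+\xi^2 .
$$
Thus $\omega=(w,\theta,y)\in(\mathbb R\times(0,1)\times\mathbb R)^N$ has density $e^{-\hat H}/\hat Y_N$, where
$$
\hat H=\tfrac12(w,w)+(\mathrm{Re}\,d,\kappa_1w)+\tfrac12\mathrm{Re}\,(d,Jd)+\sum_{i\le j}T_{ij},\qquad h=1+\kappa w. \tag{4.3}
$$
We set $\hat H=+\infty$ unless all $h_j>0$. The constraint $\sum h_j=N$ now holds automatically.

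**Lemma 5.** *There is a constant $b=b(\Gamma,M)$ such that*
$$
Y_N=\sqrt{\Gamma/2}\;e^{bN}\,\hat Y_N\,\big(1+O(1/N)\big).
$$

Proof. On the hyperplane $\sum\eta_j=0$, the measure $dh_0\cdots dh_{N-2}$ is $N^{-1/2}$ times Euclidean measure. The integral over $\xi$ is $\sqrt{2\pi}$. Hence
$$
Y_N=(2\pi N)^{-1/2}\,\hat Y_N\prod_{l=1}^{N-1}\hat\kappa(2\pi l/N).
$$
Write $\hat\kappa(q)^2=2\sin(q/2)\,r(q)/(\pi\Gamma)$. The function $r$ is smooth and positive on $[0,2\pi]$, and equals $1$ at both ends. Since $\prod_{l=1}^{N-1}2\sin(\pi l/N)=N$, the trapezoidal rule for $\log r$ shows that the product is $(\pi\Gamma N)^{1/2}e^{bN}(1+O(1/N))$. $\square$

It remains to show that $\log\hat Y_N$ has no constant term. Call an $N$-periodic sequence $\omega$ *$A$-tame* if all $h_j>0$ and
$$
|w_j|+|y_j|+|u_j|\le A\langle j\rangle^\epsilon\quad(j\in\mathbb Z),\qquad\sum_{j\in\mathbb Z}h_j^{-2}\langle j\rangle^{-3/2}\le A,
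$$
$$
|S_n(w)|\le A|n|^{1/2+\epsilon},\qquad|S_n(d)|+|S_n(\sigma-\bar\sigma)|\le A|n|^{1-a}\qquad(1\le|n|\le N).
$$

**Lemma 6.** *For fixed $M$, the probability that $\omega$ is $A$-tame tends to $1$ as $A\to\infty$, uniformly in $N$.*

Proof. The kernel $\kappa_2$ is the first difference of a kernel of order $-1/2$. So the coefficient of $u_j$ in $S_n(\kappa_2u)$ is $O(\langle j\rangle^{-1/2}+\langle j-n\rangle^{-1/2})$, and it is $O(|n|\,|j|^{-3/2})$ for $|j|>2|n|$. By Lemma 1, uniformly in $M$ and for every $p$,
$$
\|S_n(\eta)\|_p\le C\log\langle n\rangle,\qquad\|S_n(\kappa_2u)\|_p\le C|n|^{1/2}\log\langle n\rangle. \tag{4.4}
$$
The conditions on $w$, $y$ and $u$ follow from (4.2), (4.4) and Lemma 1 by a union bound. The power $3/4$ of the sum involving $h$ has mean at most $\mathbb Eh_0^{-3/2}\sum\langle j\rangle^{-9/8}$. The last condition follows from Lemma 4. $\square$

### 4.2 The energy of reconnection

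Take two segments $I_1,I_2$ of $N_1$ and $N_2$ sites, with a value of $(w,\theta,y)$ at each site. There are two ways to close them. In the *split* closing each segment forms its own ring. In the *joined* closing they form one ring of $N_1+N_2$ sites.

Given a closing, let $\omega^1,\omega^2$ be the periodic sequences read from the first sites of $I_1,I_2$. Let $\Theta$ be the map on pairs of sequences which exchanges their coordinates with $j<0$. On any fixed window, and for large $N_1,N_2$, changing the closing acts as $\Theta$.

We mark quantities computed in the other closing by a tilde. Let $\Lambda$ be the energy (4.3) in the other closing minus that in the given one, the energies of separate rings being added. Put
$$
G=\min(1,e^{-\Lambda})\,\min_j\min\big(h_j/\tilde h_j,\ \tilde h_j/h_j\big), \tag{4.5}
$$
with $G=0$ unless all $h_j,\tilde h_j>0$.

The product $Ge^{-\hat H}$ is the same in both closings. So for a bounded function $f$ of finitely many coordinates of $(\omega^1,\omega^2)$, and large $N_1,N_2$,
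$$
\hat Y_{N_1+N_2}\;\mathbb E_{\rm joined}\big[G\;f\circ\Theta\big]=\hat Y_{N_1}\hat Y_{N_2}\;\mathbb E_{\rm split}\big[G\,f\big]. \tag{4.6}
$$

**Lemma 7.** *Let $N_1,N_2\to\infty$ along a sequence of configurations, each with either closing. Suppose that $\omega^1,\omega^2$ are $A$-tame with $A$ fixed, and converge coordinatewise in $\mathbb R\times(0,1)\times\mathbb R$. Then $G$ converges to a Borel function $G_\infty$ of the limit pair alone.*

*In the limit, the changes $\delta=\tilde h-h$ of the cell lengths under $\Theta$ tend to zero at infinity, and $G_\infty>0$ if $|\delta|<h$ at every site.*

Proof. Let $r_j$ be one plus the distance from site $j$ to the nearer end of its segment. Constants may now depend on $A$.

*Change of a convolution.* Suppose that the sum of $f$ over the first or last $n$ sites of either segment is $O(n^s)$, with $0<s<1$. Continue $f$ outwards from an end of $I_1$, according to either closing. The period is at least $N_1$, so the first $n$ values have sum $O(n^s+nN_1^{s-1})$. The same holds for $I_2$.

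At a site of a segment, $(\tilde K-K)f$ involves only these continuations. If $K$ has order $\nu>0$, summation by parts and (4.1) therefore give, within each segment,
$$
|\nabla^l(\tilde K-K)f\,(j)|\le Cr_j^{s-1-\nu-l},\qquad l=0,1 .
$$
In particular, each of
$$
\delta=(\tilde\kappa-\kappa)w,\qquad e'=(\tilde\kappa_1-\kappa_1)w,\qquad e''=(\tilde J-J)d
$$
is $O(r_j^{\epsilon-1})$, with first differences $O(r_j^{\epsilon-2})$. In $e''$, the values of $d$ are those of the given closing.

Tameness gives $h_j\ge cr_j^{-3/4}$. So $\delta_j/h_j\to0$ uniformly as $r_j\to\infty$. At a fixed distance from an end, $h_j$, $\delta_j$, $e'_j$, $e''_j$ and $\sigma_j$ are given by series with uniformly small tails. They converge to functions of the limit pair. Thus the second factor in (4.5) converges.

If its limit is zero, then $G\to0$. Otherwise all the limiting $\tilde h_j$ are positive, and we must show that $\Lambda$ converges to a finite limit.

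*Decomposition of $\Lambda$.* Index a pair by its first site $i$ and its length $k\ge0$. Call it *inner* if it stays within its segment, and *crossing* otherwise. The term $(w,w)$ is the same in both closings. Also $\tilde d=d+\theta\delta$ and $\sum\delta_j=0$. Expanding (4.3), we obtain exactly
$$
\begin{aligned}
\Lambda={}&(\sigma-\bar\sigma,\delta)+(\mathrm{Re}\,d,e')+\tfrac12\mathrm{Re}\,(d,e'')+\big(\theta\delta,\ e'+\mathrm{Re}\,e''+\tfrac12\tilde J(\theta\delta)\big)\\
&+\sum_{\rm inner}R_{ij}+\sum_{\rm crossing}\Big(\tilde T_{ij}-T_{ij}-\sum_l\delta_l\,\partial_lT_{ij}\Big).
\end{aligned} \tag{4.7}
$$
Each summand at a fixed position relative to an end converges to a function of the limit pair. So it suffices to show that the tails are uniformly small.

*The first line.* In the first three pairings, sum by parts from the ends of each segment to its middle. The partial sums of $\sigma-\bar\sigma$ and of $d$ are $O(r_j^{1-a})$, so the sites with $r_j\ge n$ contribute $O(n^{\epsilon-a})$. In the fourth pairing both factors are $O(r_j^{\epsilon-1})$, and their product is summable.

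*Inner pairs.* Let $r=r_i+k$. Then
$$
\sum_{l=i}^j|\delta_l|\le Ckr^{\epsilon-1},
$$
and we may take $B=Cr^\epsilon$. If $k\ge2B$, then (3.6) gives $|R_{ij}|\le Cr^{3\epsilon-2}/k$. Such pairs with a given $r$ contribute $O(r^{3\epsilon-2}\log r)$, which is summable.

If $k<2B$ and $r$ is large, we use (3.7). A site $l$ belongs to $O(r_l^{2\epsilon})$ such pairs. Those with $r\ge n$ therefore contribute at most
$$
C\sum_{r_l\ge n/2}r_l^{6\epsilon-2}h_l^{-2}\le Cn^{6\epsilon-1/2}.
$$

*Crossing pairs.* There are at most $2k$ of length $k$, and all their sites have $r_l\le k+1$. Complete periods contribute nothing to $\zeta_{ij}$, so $|\zeta_{ij}|+|\tilde\zeta_{ij}|\le Ck^\epsilon$. Each site is covered at most $k+1$ times, and $\sum_{r_l\le k+1}|\delta_l|\le Ck^\epsilon$. By (3.6), for large $k$ these pairs contribute $O(k^{3\epsilon-2})$, which is summable. $\square$

### 4.3 Additivity of the free energy

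**Proposition 1.** *Let $\lambda$ be regular. As $N\to\infty$, the sequence $X=(h,\theta,y)$ converges in law to a weakly mixing stationary sequence. Moreover,*
$$
\frac{Y_{N_1}Y_{N_2}}{Y_{N_1+N_2}}\longrightarrow\sqrt{\Gamma/2}\qquad\text{as }N_1,N_2\to\infty. \tag{4.8}
$$

Proof. *Step 1: passage to the limit.* Start from any sequence with $N_1,N_2\to\infty$. By tightness, pass to a subsequence along which, for every integer $M\geq 1$, the laws of $(\omega^1,\omega^2)$ in the two closings converge. Call the limits $\mu_{\rm s}$ and $\mu_{\rm j}$.

Both limits are invariant under the simultaneous shift. The relations
$$
h=1+\kappa w,\qquad w=\sqrt M\eta+\kappa_2u \tag{4.9}
$$
hold under them, because the series have uniformly small tails in $L^2$. The limiting laws of $(X^1,X^2)$ do not depend on $M$. We denote them by $\Pi_1\otimes\Pi_2$ and $\Pi_{\rm j}$.

By Lemma 6 the tameness constants are tight. Skorokhod's representation and Lemma 7 then let us pass to the limit in both expectations in (4.6), for bounded continuous $f$.

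*Step 2: reconnection is almost always possible.* We claim that, with $C$ independent of $M$,
$$
\mu_{\rm s}(G_\infty=0)+\mu_{\rm j}(G_\infty=0)\le CM^{-3/20}. \tag{4.10}
$$
For $l\ge1$ we have $|\hat\kappa^{(l)}|\le C_l\,\chi(M+\chi)^{-3/2}|q|^{-l}$. It follows that, uniformly in $M$, the symbol $M^{3/5}(\hat\kappa-M^{-1/2})$ has order $-1/10$ and the symbol $M^{1/10}\hat\kappa$ has order $2/5$. So for $n\ge1$,
$$
|\kappa(n+1)-\kappa(n)|\le C\min\big(M^{-3/5}n^{-19/10},\ M^{-1/10}n^{-12/5}\big).
$$

At a site $j\ge0$ of the first sequence,
$$
\delta_j=\sum_{n\ge1}\kappa(j+n)\,(w^2_{-n}-w^1_{-n}),
$$
and similarly at the other sites. Sum by parts and apply (4.4), using the first bound for the part $\sqrt M\eta$ of $w$ and the second for $\kappa_2u$. This gives, for every $p$,
$$
\|\delta_j\|_p\le CM^{-1/10}\langle j\rangle^{-9/10}\log\langle j\rangle .
$$
Since $\|h_j^{-1}\|_{7/4}\le C$, we get $\sum_j\mathbb E|\delta_j/h_j|^{3/2}\le CM^{-3/20}$. With Lemma 7 this proves (4.10).

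For large $M$, both expectations in (4.6) with $f=1$ thus have positive limits. So $\hat Y_{N_1+N_2}/(\hat Y_{N_1}\hat Y_{N_2})$ tends to some $c\in(0,\infty)$, and
$$
c\;\Theta_*(G_\infty\,\mu_{\rm j})=G_\infty\,\mu_{\rm s}. \tag{4.11}
$$

*Step 3: uniqueness and weak mixing.* Let $f$ be a bounded, uniformly continuous function of finitely many coordinates of $X$. Let $\tau$ be the shift and $q\in\mathbb R$. Under any stationary law, the averages of $e^{-\mathrm iqj}f(\tau^jX)$ over $1\le j\le n$ and over $-n\le j\le-1$ converge almost surely to the same limit $f_q(X)$. This limit is the projection of $f$ onto the eigenspace of $\tau$ with eigenvalue $e^{\mathrm iq}$.

By (4.11), for $\mu_{\rm s}$-almost every pair with $G_\infty>0$, the two limits also agree for the first sequence of its image under $\Theta$. That sequence is asymptotic to $X^1$ at $+\infty$ and to $X^2$ at $-\infty$. Hence
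$$
f_q(X^1)=f_q(X^2)
$$
with probability at least $1-CM^{-3/20}$. This event does not involve $M$, so it has probability one.

But $X^1$ and $X^2$ are independent, so both sides equal the same constant. Taking $q=0$ gives $\Pi_1=\Pi_2=:\Pi$. Since the sequences $N_1$ and $N_2$ were arbitrary, $X$ converges in law. Taking all $q$ shows that the shift has no nonconstant eigenfunctions. Thus $\Pi$ is weakly mixing, and $\Pi\otimes\Pi$ is ergodic.

*Step 4: the two closings have the same limit.* Now read (4.11) in the other direction. For $\mu_{\rm j}$-almost every pair with $G_\infty>0$, the image under $\Theta$ has the forward ergodic averages of $\Pi\otimes\Pi$. The map $\Theta$ does not change forward averages of bounded, uniformly continuous local functions of $(X^1,X^2)$.

Letting $M\to\infty$ again, we see that $\Pi_{\rm j}$-almost every pair has these averages. Taking expectations gives $\Pi_{\rm j}=\Pi\otimes\Pi$. By (4.9), $\mu_{\rm j}=\mu_{\rm s}$.

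The total masses in (4.11) now give $c=1$. Lemma 5 turns this into (4.8) along the subsequence, and hence along the original sequence. $\square$

## 5 The constant term and the entanglement spectrum

### 5.1 The free energy

In view of (2.2), define
$$
\psi_\Gamma(L)=-L\Big(\phi(\pi\Gamma/L^2)+\frac\Gamma2\log(2\pi L)-2\log L-\frac{\pi\Gamma L^2}{12}\Big).
$$

**Theorem 1.** *Let $\Gamma>0$ and let $L$ be regular. This excludes only a set of Hausdorff dimension zero, and excludes nothing if $\Gamma\le2$. As $W=N/L\to\infty$ with $L$ fixed,*
$$
-\log Z(W,L)=W\psi_\Gamma(L)-\tfrac12\log(\Gamma/2)+o(1).
$$
*The configuration seen from a randomly chosen particle converges in law, and the density profile across the cylinder converges locally uniformly.*

Proof. Put $e_N=\log Y_N-N\phi-\frac12\log(\Gamma/2)$. By Lemma 2, $e_N=o(N)$. By (4.8), $2e_N-e_{2N}\to0$. Therefore
$$
e_N=\sum_{l\ge0}2^{-l-1}\big(2e_{2^lN}-e_{2^{l+1}N}\big)\longrightarrow0 ,
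$$
and (2.2) gives the expansion.

Convergence in law is part of Proposition 1. Up to a fixed scaling, the density profile is the density of $y_0$. By Lemma 1 these densities are locally bounded and equicontinuous, so they converge locally uniformly. $\square$

Table 1 compares the constant with the values fitted in [1, Table 2]. Although those fits use at most 14 particles, the differences are about as small as the errors with which the same fits recover the coefficient $\pi/6$ in (1.2).

| $\Gamma$ | 4 | 6 | 8 |
|---|---|---|---|
| Fitted constant | −0.347216 | −0.556913 | −0.715804 |
| $-\frac12\log(\Gamma/2)$ | −0.346574 | −0.549306 | −0.693147 |
| Relative difference | 0.19% | 1.4% | 3.3% |
| Error of the fit for $\pi/6$ | 0.32% | 1.2% | 3.9% |

*Table 1: The constant term on the soft cylinder.*

### 5.2 The Laughlin state

Let $m\geq1$ be an integer and $N=2n$. Expand (1.1) in the orthogonal orbitals $e^{2\pi\mathrm ilz/W}e^{-\pi my^2}$, and cut between $l<0$ and $l\ge0$. The reduced density matrix of the first half commutes with its particle number and its momentum $\sum l$.

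The *vacuum level* is the sector with $n$ particles and the least momentum that occurs. Let $P_0$ be its weight in the normalized state.

**Corollary 1.** *The vacuum level consists of a single Schmidt vector. If $L$ and $L/2$ are regular for $\Gamma=2m$, then as $W\to\infty$ with $L$ fixed,*
$$
P_0=\big(\sqrt m+o(1)\big)\,e^{-\alpha W},\qquad\alpha=2\psi_{2m}(L/2)-\psi_{2m}(L).
$$
*For $m\ge2$ we have $\alpha>0$.*

Proof. We use the factorization which underlies the renewal structure in [15]. Select the part of (1.1) in which $z_1,\dots,z_n$ have the least total momentum. Up to a phase, this replaces the product over $j\le n<k$ by
$$
\exp\Big(\frac{\mathrm i\pi mn}W\Big(\sum_{k>n}z_k-\sum_{j\le n}z_j\Big)\Big).
$$
The result is a product of two translated $n$-particle Laughlin states, with orbitals $l\le-m/2$ and $l\ge m/2$. This proves the first claim.

The $\binom Nn$ ways of choosing the first group of variables give orthogonal functions. Completing the squares in the $y_j$ produces the factor $e^{\pi\Gamma NL^2/16}$ in the squared norm, which matches the ratio of the prefactors in (2.1). Hence
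$$
P_0=Z(W,L/2)^2/Z(W,L),
$$
and Theorem 1 gives the asymptotic form. Since $P_0\le1$, it forces $\alpha>0$ when $\sqrt m>1$. $\square$

Three questions are left open. We expect every $L$ to be regular, but have proved this only for $\Gamma\le2$. Our argument gives no rate of convergence, and it does not reach $L\propto W$. Finally, Corollary 1 concerns one level of the entanglement spectrum, and it does not determine the constant term of the von Neumann entropy.

## Appendix A

Here we prove Lemma 1. Let $\rho_k$ be the $k$-point correlation functions of (2.3), lifted periodically to the plane.

*The one-point function.* The logarithm of a positive mixture of functions $|f|^\Gamma$, with $f$ entire, is plurisubharmonic. So $\log\rho_1+\lambda y^2$ is subharmonic. It does not depend on $x$, and is therefore convex in $y$. It is bounded above by $\pi\Gamma|y|$ plus a constant depending on $N$, so its slope lies in $[-\pi\Gamma,\pi\Gamma]$.

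Since $\rho_1$ is the density of $y_0$, this proves the last assertion of the lemma. It also gives $\rho_1\le Ce^{-cy^2}$, and with it the bound on $\|y_0\|_p$.

*Higher correlations.* We use a form of Thoma's isotropic averaging [21]. Let $m_k<\infty$ be the supremum over unit squares of $\mathbb En^k$, where $n$ is the number of particles in the square. The function
$$
\log\rho_k+\lambda\sum y_i^2-\Gamma\sum_{i<j}\log|z_i-z_j|
$$
is plurisubharmonic. Take all $z_i$ in one unit square, and average each over the disk of radius $4$ centred at it. The average of $\log|z_i-z_j|$ is at least $\log4-\frac12>\log2$, and that of $y_i^2$ is $y_i^2+4$. Jensen's inequality gives
$$
\rho_k\le C^ke^{-ck^2}m_k
$$
on the square.

Now $n^k\le(2k)^k+2^kn(n-1)\cdots(n-k+1)$. So $m_k\le(2k)^k+m_k/2$ for all large $k$, and every $m_k$ is bounded uniformly in $N$. Next apply the sub-mean value inequality to $\log\rho_k+\lambda\sum y_i^2$ on unit disks. With Hölder's inequality and the bound on $\rho_1$, it gives
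$$
\rho_k(z_1,\dots,z_k)\le C_ke^{-c_k\sum y_i^2}. \tag{A.1}
$$

Consequently $Q_l=\sum_{x_j\in[l,l+1)}(1+y_j^2)$ has bounded moments of every order. The mean of a function of the configuration seen from particle $0$ equals the mean of its sum over the particles with $x_j\in[0,1)$. So (A.1) with $k=2,3$ gives $\mathbb E(g_0g_1)^{-p/2}\le C$ for $p<2$. With independent uniform variables $V,V'$ on $(0,1)$,
$$
h_1=Vg_0+V'g_1\ge2(VV'g_0g_1)^{1/2},
$$
which gives the bound on $\mathbb Eh_0^{-p}$.

*The loop equation.* We follow the moment method of [22]. For $1\le b\le N$ let
$$
\mathrm{ct}(z)=\frac\pi N\cot\frac{\pi z}N,\qquad f(x)=\mathrm{ct}(x-\mathrm ib),\qquad s=\sum_{j=1}^Nf(x_j),\qquad P=s^2+\pi^2 .
$$
Integration by parts in the $x_j$ gives $\mathbb E[DF]=-\mathbb E\sum_jf(x_j)\partial_{x_j}F$ for smooth periodic $F$, where
$$
D=\sum_jf'(x_j)+\frac\Gamma2\sum_{i\ne j}\big(f(x_i)-f(x_j)\big)\,\mathrm{Re}\,\mathrm{ct}(z_i-z_j).
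$$
If $z_i-z_j$ is replaced by $x_i-x_j$, the addition formula for the cotangent turns this into $-\frac\Gamma2P+(1-\frac\Gamma2)\sum f'(x_j)$.

To bound the error of the replacement, expand $\mathrm{ct}$ in partial fractions and use
$$
\Big|\mathrm{Re}\frac1{x+\mathrm iy}-\frac1x\Big|\le\frac1{|x|}\,\frac{1+y^2}{1+x^2}.
$$
The particles over the unit intervals $l$ and $l'$ contribute at most $CQ_lQ_{l'}\langle l-l'\rangle^{-2}$, times the average of $\sup_{[n,n+1]}|f'|$ over $n$ between $l$ and $l'$. These suprema have sum $O(1/b)$ over a period, and $|f|\le C/b$. Hence, for every $p$,
$$
\big\|D+\tfrac\Gamma2P\big\|_p\le C/b,\qquad\Big\|\sum_j|ff'|(x_j)\Big\|_p\le C/b^2 .
$$

Take $F=\bar P|P|^{2p-2}$ with $p$ a positive integer, and use $|s|\le C(1+|P|)$. Hölder's inequality gives
$$
\|P\|_{2p}^2\le Cb^{-1}\|P\|_{2p}+Cb^{-2}.
$$
Since $\mathrm{Im}\,s>0$, we have $|s+\mathrm i\pi|\ge\pi$, and so
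$$
\|s-\mathrm i\pi\|_p\le C/b. \tag{A.2}
$$

*Counting.* By translation invariance, (A.2) holds for the analytic function $s(z)=\sum_j\mathrm{ct}(x_j-z)$ at every point with $\mathrm{Im}\,z=b$. Let $n(r)$ be the number of $x_j$ in $[0,r]$, with $1\le r\le N$. Its smoothing by the Poisson kernel is $\pi^{-1}\mathrm{Im}\int_0^rs(x+\mathrm i)\,dx$. By the moment bounds on the $Q_l$, this differs from $n(r)$ by $O(\log\langle r\rangle)$ in $L^p$.

Deform the contour to the other three sides of the rectangle reaching up to height $r$, and apply (A.2). This gives
$$
\|n(r)-r\|_p\le C\log\langle r\rangle ,
$$
which extends to all $r\geq0$ by periodicity.

Finally, suppose $x_0\in[0,1)$. If $x_k-x_0>k+t$, then $n(k+t)\le k+Q_0$. If $x_k-x_0<k-t$, then $n(k-t+1)>k$. Markov's inequality with arbitrarily large exponents yields
$$
\|x_k-x_0-k\|_p\le C\log\langle k\rangle .
$$
Since $x_{j-1}<v_j<x_j$, the bounds on $u$ and $\zeta$ follow. $\square$

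## References

[1] T. Can, P. J. Forrester, G. Téllez and P. Wiegmann, *Exact and asymptotic features of the edge density profile for the one component plasma in two dimensions*, J. Stat. Phys. **158** (2015), 1147–1180; arXiv:1310.3130.

[2] B.-J. Shen and P. J. Forrester, *Large N expansions of the partition function for Coulomb systems on the surface of a cylinder*, arXiv:2609.12487.

[3] A. Kitaev and J. Preskill, *Topological entanglement entropy*, Phys. Rev. Lett. **96** (2006), 110404.

[4] M. Levin and X.-G. Wen, *Detecting topological order in a ground state wave function*, Phys. Rev. Lett. **96** (2006), 110405.

[5] H. Li and F. D. M. Haldane, *Entanglement spectrum as a generalization of entanglement entropy*, Phys. Rev. Lett. **101** (2008), 010504.

[6] P. Fendley, M. P. A. Fisher and C. Nayak, *Topological entanglement entropy from the holographic partition function*, J. Stat. Phys. **126** (2007), 1111–1144.

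[7] J. Dubail, N. Read and E. H. Rezayi, *Edge-state inner products and real-space entanglement spectrum of trial quantum Hall states*, Phys. Rev. B **86** (2012), 245310.

[8] M. P. Zaletel and R. S. K. Mong, *Exact matrix product states for quantum Hall wave functions*, Phys. Rev. B **86** (2012), 245305.

[9] Ph. Choquard, P. J. Forrester and E. R. Smith, *The two-dimensional one-component plasma at Γ = 2: the semiperiodic strip*, J. Stat. Phys. **33** (1983), 13–22.

[10] T. Leblé and S. Serfaty, *Fluctuations of two dimensional Coulomb gases*, Geom. Funct. Anal. **28** (2018), 443–508.

[11] R. Bauerschmidt, P. Bourgade, M. Nikula and H.-T. Yau, *The two-dimensional Coulomb plasma: quasi-free approximation and central limit theorem*, Adv. Theor. Math. Phys. **23** (2019), 841–1002.

[12] S. Armstrong and S. Serfaty, *Local laws and rigidity for Coulomb gases at any temperature*, Ann. Probab. **49** (2021), 46–121.

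[13] G. Borot, A. Guionnet and K. K. Kozlowski, *Large-N asymptotic expansion for mean field models with Coulomb gas interaction*, IMRN (2015), 10451–10524.

[14] M. Erbar, M. Huesmann and T. Leblé, *The one-dimensional log-gas free energy has a unique minimizer*, Comm. Pure Appl. Math. **74** (2021), 615–675.

[15] S. Jansen, E. H. Lieb and R. Seiler, *Symmetry breaking in Laughlin's state on a cylinder*, Comm. Math. Phys. **285** (2009), 503–535.

[16] S. Schraven and S. Warzel, *Fractional quantum Hall states: infinite matrix product representation and its implications*, arXiv:2601.12165.

[17] F. Bekerman, A. Figalli and A. Guionnet, *Transport maps for β-matrix models and universality*, Comm. Math. Phys. **338** (2015), 589–619.

[18] J. Bricmont, J. L. Lebowitz and C.-E. Pfister, *On the equivalence of boundary conditions*, J. Stat. Phys. **21** (1979), 573–582.

[19] C. H. Bennett, *Efficient estimation of free energy differences from Monte Carlo data*, J. Comput. Phys. **22** (1976), 245–268.

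[20] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, *Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid*, Ann. of Math. **199** (2024), 259–299.

[21] E. Thoma, *Overcrowding and separation estimates for the Coulomb gas*, Comm. Pure Appl. Math. **77** (2024), 3227–3276.

[22] P. Bourgade, K. Mody and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, Comm. Math. Phys. **390** (2022), 1017–1079.
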